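# The Exact Balance Threshold for Doubly Balanced $k$-Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amir, Ficler, Krauthgamer, Roditty and Sar Shalom studied how to split an edge-capacitated graph on $n$ vertices into $k$ parts that are nearly balanced under two vertex-weight functions at once. They assume that each function on its own admits a perfectly balanced partition, and they measure the cut against OPT, the larger of the two single-function optima. Their algorithms achieve balance $2+\epsilon$ for polynomial weights and $3$ for arbitrary weights.

We show that in this model the balance can be improved to $3/2$ and no further. For every fixed $k\ge2$ and $\nu<3/2$, there are trees on which balance $\nu$ forces a cut of $\Omega(n)\cdot\mathrm{OPT}$. In contrast, every instance has a partition with balance $3/2$ and cut at most $2\,\mathrm{OPT}$, and the factor $2$ is also optimal. For arbitrary rational weights and any fixed $\epsilon>0$, we obtain a $(3/2+\epsilon,\,O(\log n))$-bicriteria approximation on general graphs and a $(3/2+\epsilon,\,2)$-bicriteria approximation on trees.

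The main step is a packing theorem: items that fit into $k$ unit bins under each of two weight functions separately fit into $k$ bins of capacity $3/2$ under both simultaneously.

## 1 Introduction

The $k$-BALANCED PARTITIONING problem asks for a division of the vertices of a graph into $k$ parts of equal weight that cuts as little edge capacity as possible. It has no finite approximation factor unless P = NP [2], so algorithms are allowed to exceed the ideal part weight by a factor $\nu$, called the *balance*. With one weight function, any fixed $\nu>1$ suffices for an $O(\log n)$ approximation of the cut [5].

Often two resources must be balanced together, such as the running time and the memory of a set of tasks. Amir et al. [1] introduced the following model for this situation.

**Definition 1.** An instance of DOUBLY BALANCED $k$-PARTITIONING is a graph $G=(V,E)$ with nonnegative edge capacities, an integer $k$, and weight functions $w_1,w_2:V\to\mathbb R_{\ge0}$ with positive totals. For each $j$, it is assumed that $V$ can be divided into $k$ parts of equal $w_j$-weight. The least cut capacity of such a division is $\mathrm{OPT}_j$, and $\mathrm{OPT}=\max\{\mathrm{OPT}_1,\mathrm{OPT}_2\}$.

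They first compute a partition for each function and intersect the two. They then unite the resulting sets into $k$ parts, which gives balance $2+\epsilon$ for polynomial weights and $3$ for arbitrary weights. They also show that their union step is nearly optimal for a problem they call Bounded Pair Scheduling, in which only the total weights and a bound on the weight of each set are known. That lower bound does not apply to the partitioning problem itself, whose best possible balance is left undetermined.

The closest earlier work concerns scheduling, where there are no edges. Saule, Dutot and Mounié [7] approximate the optimal makespan and the optimal memory use on identical machines by a single schedule. They achieve the pair of ratios $(1+\lambda+\epsilon,\,1+1/\lambda+\epsilon)$ for every $\lambda>0$, whose symmetric case is $(2+\epsilon,2+\epsilon)$, and they show that $(3/2,3/2)$ cannot be beaten. The value $3/2$ as a lower bound for scheduling is thus theirs. We prove that it is always attainable, which closes this gap as well.

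More recently, Maas [6] showed that local search reaches balance $1+2\mu$ for two weight functions, when no vertex weighs more than $\mu$ times an average part. This does not help here, since an intersection of two parts may be as heavy as a whole part.

## 2 The Balance Threshold and Our Results

We scale the weights so that $w_1(V)=w_2(V)=k$.

**Definition 2.** A partition of $V$ has *balance* $\nu$ if it has at most $k$ parts and each part has weight at most $\nu$ under both functions. A *$(\nu,\alpha)$-bicriteria approximation* finds a partition with balance $\nu$ and cut capacity at most $\alpha\,\mathrm{OPT}$.

### 2.1 Our Results

**Theorem 1.** *The following hold for the instances of Definition 1.*

*(a) Every instance has a partition with balance $3/2$ and cut capacity at most $\mathrm{OPT}_1+\mathrm{OPT}_2\le2\,\mathrm{OPT}$.*

*(b) For every $k\ge2$ and $1\le\nu<3/2$, there are arbitrarily large trees on which every partition with balance $\nu$ cuts at least $\frac{3-2\nu}{4k^2}\,n\cdot\mathrm{OPT}$.*

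*(c) For every $k\ge2$ and $\nu\ge1$, there is a tree on which every partition with balance $\nu$ cuts at least $2\,\frac{k-\lfloor\nu\rfloor}{k-1}\,\mathrm{OPT}$. In particular, the factor $2$ in (a) is optimal for every balance in $[3/2,2)$.*

*(d) For rational inputs and fixed $\epsilon>0$, there are polynomial-time $(\nu,\alpha)$-bicriteria approximations with the following parameters.*

| graphs | $\nu$ | $\alpha$ |
|---|---|---|
| general | $3/2+\epsilon$ | $O(\log n)$ |
| trees | $3/2+\epsilon$ | $2$ |

The lower bounds (b) and (c) use no complexity assumption. For arbitrary weights, (d) improves the $(3,O(\log n))$ bound of [1]. For polynomial weights, [1] has the cut factor $O(\sqrt{\log n\log k})$ at balance $2+\epsilon$, and we do not improve that factor.

Parts (a) and (d) rest on the following theorem.

**Theorem 2.** *Let $x,y$ be nonnegative weight functions on a finite set $I$. Suppose that $I$ can be divided into $k$ sets of $x$-weight at most $1$, and also into $k$ sets of $y$-weight at most $1$. Then $I$ can be divided into $k$ sets, each of $x$-weight and $y$-weight at most $3/2$. (Empty sets are allowed.)*

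Our algorithm keeps the two stages of [1].

1. *Partition stage.* Find a nearly balanced partition for each function, and take all nonempty intersections of their parts.
2. *Union stage.* Unite the intersections into $k$ parts.

The gain is in the second stage. From the totals and the largest weight alone one cannot guarantee a constant balance below $2$, as $k+1$ equal items show. Theorem 2 also uses the two partitions that produced the items.

### 2.2 Unrestricted Weights

Feldmann and Foschini [5] give a polynomial-time algorithm for unit vertex weights and any fixed $\gamma>0$. On a graph with $n$ vertices, it finds $k$ parts of size at most $(1+\gamma)\lceil n/k\rceil$. The cut capacity is at most $\beta$ times that of the best partition into $k$ parts of size at most $\lceil n/k\rceil$, where $\beta=O(\log n)$ in general and $\beta=1$ on trees. Standard rounding extends this to vertex weights.

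**Lemma 1.** *For fixed $0<\epsilon\le1$ and $j\in\{1,2\}$, one can find in polynomial time a partition into at most $k$ parts of $w_j$-weight at most $1+\epsilon$. Its cut capacity is $O(\log n)\,\mathrm{OPT}_j$, and at most $\mathrm{OPT}_j$ on trees.*

*Proof.* Put $\gamma=\epsilon/3$, $N=\lceil n/\gamma\rceil$ and $\hat w(v)=\lfloor Nw_j(v)\rfloor+1$. Each part of an optimal partition has $\hat w$-weight at most $N+n$. Attach $\hat w(v)-1$ leaves to each vertex $v$, by edges whose capacity exceeds $\beta$ times the total original capacity. Then attach further leaves by edges of capacity zero until there are $k(N+n)$ vertices.

Since $k\le n$, the new graph has polynomial size, and it is a tree if $G$ is. It has a perfectly balanced partition with cut capacity $\mathrm{OPT}_j$. The algorithm of [5] therefore cuts none of the expensive edges. Each of its parts has at most $(1+\gamma)^2N$ vertices, and so has $w_j$-weight at most $(1+\gamma)^2\le1+\epsilon$. □

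## 3 The Threshold for Two Weight Functions

We first derive Theorem 1(a) and (d) from Theorem 2. Take two partitions into at most $k$ parts, where the parts of the $j$-th have $w_j$-weight at most $\nu$. Regard the nonempty intersections of their parts as items, with $x=w_1/\nu$ and $y=w_2/\nu$. By Theorem 2, the items can be united into a partition with balance $3\nu/2$. Every edge that it cuts is cut by one of the two original partitions.

Starting from the two optimal partitions gives (a). For (d), start from Lemma 1, and unite the items with the polynomial-time approximation scheme of Chekuri and Khanna [3] for minimizing the largest coordinate load of vectors of fixed dimension on $k$ machines. The balance is then at most $\frac32(1+\epsilon)^2$, and we rescale $\epsilon$.

Subsections 3.1–3.3 prove Theorem 2. We start from the partition that is good for $y$, and move items from sets of large $x$-weight to sets of small $x$-weight. Subsection 3.4 gives the lower bounds.

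### 3.1 Moving Items Between Sets

We call $x$ the *width* and $y$ the *height*. Every item has width and height at most $1$. We use the following terms.

1. A set is *feasible* if its width and height are at most $3/2$.
2. An item is *wide* if its width exceeds $1/2$, *tall* if its height exceeds $1/2$, and *small* if it is neither.
3. A small item is *medium* if its width exceeds $1/4$, and *tiny* otherwise.
4. A *piece* is a possibly empty set of small items with total height at most $1/2$.
5. A set is *knotted* if its medium items cannot be divided into two pieces. Such a set has at least three medium items.

**Lemma 2.** *Let $T$ be a set of small items with $y(T)\le1$.*

*(a) If $T$ is unknotted, it is the disjoint union of two pieces $S_1,S_2$ and a set $t$ of at most one tiny item. Moreover, if $x(t)>0$, each $S_i$ contains an item of width at least $x(t)$.*

*(b) If $T$ is knotted, and every piece in $T$ containing a medium item has width less than $1/2$, then $T$ is the disjoint union of three pieces with exactly one medium item each.*

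*Proof.* (a) Start from two disjoint pieces that together contain all medium items. Add the remaining items to the first piece, one at a time, as long as it remains a piece. If an item does not fit, let it form $t$, and add all items still left to the second piece. The second piece then has height less than $1/2$. So a decomposition exists, and we choose one minimizing $x(t)$.

Suppose that $x(t)>0$ and all items of, say, $S_2$ are narrower than $t$. They are then tiny, and the same procedure started from the pieces $t$ and $S_1$ gives a smaller value of $x(t)$. This is a contradiction.

(b) Any two medium items have total width above $1/2$, so they do not form a piece, and their total height exceeds $1/2$. Hence there are exactly three medium items. Take two of them as singletons, and the rest of $T$ as the third piece. □

**Definition 3.** A *configuration* consists of pairwise disjoint receivers, senders and at most two parcels, defined as follows.

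- A *receiver* is a set $R$ with $1/2<x(R)<1$ and $y(R)\le1$. Its *deficit* is $\delta(R)=1-x(R)<1/2$.
- A *sender* is a set $B$ with $x(B)>3/2$ and $y(B)\le3/2$, divided into a *base* and a *cargo* of small items. Its *excess* is $e(B)=x(B)-1$, and its *overflow* is $g(B)=x(B)-3/2$. It is of one of two kinds:
  - *simple*: the cargo is a piece, and the base has width at most $3/2$;
  - *compound*: the cargo has height at most $1$, and the base has width at most $1$ and height at most $1/2$.
- A *parcel* is a piece of width at most $1/4$ that has yet to be placed.

A sender is called knotted if its cargo is. The configuration is *solvable* if its items can be divided into as many feasible sets as it has senders and receivers.

A receiver $R$ stays feasible when given a piece of width at most $1/2+\delta(R)$. A sender that loses cargo either becomes feasible or remains a sender of the same kind, and it cannot become knotted. To *retire* a feasible set is to put it aside as one of the final sets.

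Our basic operation is *pouring*. Let $S$ be a piece in the cargo of $B$, and let $R$ be a receiver with $x(S)\ge\min\{\delta(R),g(B)\}$. Move items of $S$ to $R$ one at a time, beginning with a medium item if there is one. Stop when $x(R)\ge1$ or $B$ is feasible. Since the last item moved is small, $R$ is feasible. Retire $R$, and retire $B$ if it is feasible.

Pouring lowers the total excess by at least $\delta(R)$. Indeed, either $B$ loses this much width, or it is retired and had $e(B)>1/2$.

**Lemma 3.** *A configuration with $p$ parcels and no knotted sender is solvable if $\sum_B e(B)+p/4\le\sum_R\delta(R)$.*

*Proof.* We use induction on the number of senders and receivers. Suppose there is no sender. Since $p\le2$ and every deficit is less than $1/2$, there are at least $p$ receivers, and each parcel gets its own.

Otherwise choose a sender $B$ and a receiver $R$. If some piece of the cargo can be poured into $R$, pour it. If not, $B$ is compound. Decompose its cargo by Lemma 2(a), with $x(S_1)\ge x(S_2)$. Then $x(S_1)<1/2$ and $x(S_1)<g(B)$. The second inequality says that the base, $S_2$ and $t$ together have width above $3/2$. Hence $x(S_2)>1/4$, and $e(B)>1/2+x(S_1)>3/4$.

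If $p=0$, give $S_1$ to $R$, make $t$ a parcel, and retire $B$ and $R$. The left side of the inequality falls by more than $1/2$, and the right side by less.

If $p>0$, the left side exceeds $1$, so there are at least two receivers. Give them $S_1$ and $S_2$, and put a parcel into $B$. Now $B$ consists of its base, $t$ and the parcel, so it is feasible. Retire all three sets. The left side falls by more than $1$, and the right side by less. □

### 3.2 Knotted Senders

Comparing excess with deficit is not enough for knotted senders. In (width, height) notation, consider a base $(1,0)$ with three items $(0.3,\,1/3)$, and receivers that each consist of an item $(0.51,\,1)$. This sender needs two receivers, of total deficit $0.98$, although its excess is only $0.9$.

We overcome this by having one receiver available for each medium item. Either the room left in the knotted sender can be used to relieve another sender, or there are enough receivers to finish directly.

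For a parcel $U$, put $\psi(U)=\max\{1/4,\ \tfrac32x(U)\}$. Note that $\psi(U)\le3/8$ and $\psi(U)\le1/4+x(U)$.

**Lemma 4.** *A configuration is solvable if*

$$\sum_B e(B)+\sum_U\psi(U)\le\sum_R\delta(R)\tag{1}$$

*and*

$$\text{the cargos together contain at most as many medium items as there are receivers.}\tag{2}$$

*Proof.* Call the left side of (1) the *demand*. We use induction first on the number of senders and receivers, and then on the total width of the bases of knotted senders. Each step below preserves (1) and (2) and advances this induction. By Lemma 3, we may assume that there is a knotted sender $Z$. By (2), there are three receivers $R_1,R_2,R_3$.

Pouring a piece that contains a medium item preserves (1) and (2). So we may also assume:

> (∗) A piece that lies in the cargo of a sender $B$ and contains a medium item has width less than $g(B)$, and less than $\delta(R)$ for every receiver $R$.

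Applied to a medium item of $Z$, this shows that all deficits exceed $1/4$. Thus every receiver can take any piece of width at most $3/4$. It also follows from (∗) that no piece in a cargo has two medium items, that simple senders have no medium items in their cargo, and that Lemma 2(b) applies to every knotted cargo.

Let the cargo of $Z$ consist of pieces $Z_1,Z_2,Z_3$ of widths $1/2>z_1\ge z_2\ge z_3>1/4$, and let its base have width $b\le1$. Define

$$\rho=\tfrac32-b-z_3,\qquad \sigma=1-e(Z)=\tfrac12+\rho-z_1-z_2,\qquad \Delta=\sigma+\delta(R_3).$$

Here $\rho>0$ is the room left in $Z$ after $Z_1$ and $Z_2$ are removed. If $\sigma\le0$, give these two pieces to $R_1,R_2$ and retire the three sets. So assume $\sigma>0$.

From $z_1<g(Z)$ we get $\sigma<1/4$. From $z_1+z_2>1/2$ we get $\sigma<\rho$. From $z_1+z_2\ge2z_3=3-2b-2\rho$ we get $\sigma\le3\rho-\frac12-2(1-b)$. Consequently

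$$\rho>\tfrac16,\qquad \Delta<\tfrac34,\qquad \Delta<\tfrac12+\rho,\qquad \Delta<3\rho-2(1-b).\tag{3}$$

We use two moves.

- The *short move with $U$* takes a piece $U$ of width at most $\rho$. It gives $Z_1,Z_2$ to $R_1,R_2$, puts $U$ into $Z$, and retires these three sets.
- The *full move with $U$ and $S$* does the same, and also gives a piece $S$ of width at most $\Delta+1/4$ to $R_3$ and retires it. This is feasible because $\Delta+1/4<\delta(R_3)+1/2$.

In both moves $Z$ ends with its base and two pieces, so its height is at most $3/2$. Both moves preserve (2), since $Z$ had three medium items. Retiring $Z$ lowers the demand by $1-\sigma$, and $\delta(R_1)+\delta(R_2)<1$. So (1) is preserved if the rest of the demand falls by at least $\sigma$ in a short move, or by at least $\Delta$ in a full move.

We take the first of the following cases that applies.

**Case 1: there are two parcels.** If one has width at most $\rho$, make the short move with it. This suffices since $\psi\ge1/4>\sigma$. Otherwise their $\psi$-values sum to more than $3\rho>\Delta$. Give $Z_1,Z_2,Z_3$ to $R_1,R_2,R_3$, put both parcels with the base of $Z$, and retire the four sets. The accounting is that of a full move.

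From now on there is at most one parcel, and each step creates at most one more.

**Case 2: the cargo of an unknotted sender $B$ contains a piece of tiny items with width at least $\min\{\Delta,g(B)\}$.** Write $g=g(B)$. Let $S$ be an inclusion-minimal such piece, so that $x(S)<\Delta+1/4$.

If $g\ge\sigma$, make the full move with $\emptyset$ and $S$. Either $B$ remains a sender and has lost width at least $\Delta$, or we retire it, and $e(B)\ge1/2+\sigma>\Delta$.

If $g<\sigma$, then removing $S$ makes $B$ feasible. If $S$ is a single item, make it a parcel and retire $B$. The demand falls because $e(B)>3/8$. Otherwise write $S=U\cup\{u\}$. By minimality, $x(U)$ and $x(u)$ are both less than $g$, and $g<\min\{\rho,1/4\}$. Make the short move with $U$, make $\{u\}$ a parcel, and retire $B$. This suffices because $e(B)-\psi(\{u\})\ge\frac12+g-(\frac14+x(u))>\frac14>\sigma$.

**The remaining senders.** If Case 2 does not apply, there are no simple senders. For an unknotted sender $B$, let $b'$ be the width of its base. Decompose its cargo by Lemma 2(a), with widths $s_1\ge s_2$ and $\tau=x(t)$. By (∗) and the failure of Case 2, we have $s_1<g(B)$. Moreover, $s_i<1/2$ if $S_i$ contains a medium item, and $s_i<\Delta$ otherwise. As in Lemma 3,

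$$b'+s_2+\tau>\tfrac32,\qquad \tfrac14<s_2\le s_1<\tfrac34,\qquad e(B)>\tfrac12+s_1>\tfrac34.\tag{4}$$

In particular $b'>1/2$. The cargo has at most two medium items.

**Case 3: the cargo of such a sender $B$ has exactly one medium item.** Let $S'$ be the one of $S_1,S_2$ that contains it, and let $S''$ be the other.

If $s_1\ge\frac32\tau$, give $S''$ to $R_1$ and make $t$ a parcel. Then $B$ keeps its base and $S'$, and $\psi(t)\le s_1$.

Otherwise choose $u\in S''$ with $x(u)\ge\tau$. Then $x(S''\setminus\{u\})<\tau/2\le1/8$. Give $S'$ to $R_1$ and make $S''\setminus\{u\}$ a parcel, of $\psi$-value $1/4<s_1$. Then $B$ keeps its base and two tiny items.

Either way $B$ is feasible, and we retire $B$ and $R_1$. By (4), the demand falls by more than $1/2$. One receiver and one medium item have gone, so (2) is preserved.

**Case 4: the cargo of such a sender $B$ has no medium item.** If $b'<b$, exchange the bases of $B$ and $Z$. Then $B$ is still a compound sender, and $x(Z)>1/2+3/4>1$. If $Z$ is now feasible, retiring it lowers the demand. If it is not, the demand is unchanged and the total width of the bases of knotted senders has decreased. So assume $b'\ge b$, and put $h=b'+s_2-3/2$.

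*Suppose first that $h>0$.* Then $s_1\ge s_2\ge1/2+h$. Since $s_2<\Delta<3\rho$, at most two items of $S_2$ are wider than $\rho$. These are tiny, so the other items of $S_2$ have total width at least $s_2-1/2\ge h$. Among them we can find a set $U$ with

$$\min\{h,\rho/2\}\le x(U)\le\rho.$$

Indeed, take a single item of width at least $\rho/2$ if there is one, and otherwise a minimal set meeting the lower bound. Make the full move with $U$ and $S_1$.

- If $x(U)\ge h$, make $t$ a parcel and retire $B$. Since $e(B)=\frac12+h+s_1+\tau>1+\tau$, we have $e(B)-\psi(t)>3/4>\Delta$.
- If $x(U)<h$, then $h>x(U)\ge\rho/2$. So $B$ remains a sender, and it has lost width $s_1+x(U)>1/2+\rho>\Delta$.

*Suppose next that $h\le0$.* By (4), $\tau>0$, so some $u\in S_2$ has $x(u)\ge\tau$. The sender becomes feasible if we remove $S_1$ together with either $t$ or $S_2\setminus\{u\}$. If one of these two sets has width at most $\rho$, make the full move with it and $S_1$, and retire $B$. This suffices since $e(B)>3/4>\Delta$.

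Otherwise $\tau>\rho>1/6$ and $s_1\ge s_2>2\rho$. Make the full move with $\emptyset$ and $S_1$, make $t$ a parcel, and retire $B$. Using $\psi(t)=\frac32\tau$, $\tau/2\le1/8<\rho$ and (3), we obtain

$$e(B)-\psi(t)>4\rho-\tau/2-(1-b')>3\rho-(1-b)>\Delta.$$

**Case 5: every unknotted cargo has exactly two medium items.** Each unknotted sender gives away $S_1$ and $S_2$, and each knotted sender gives away two of its three pieces. All senders become feasible. Each uses two receivers and had at least two medium items in its cargo, while $Z$ had three. By (2), there are enough receivers, and one is left over for the parcel, if there is one. □

### 3.3 Combining the Two Partitions

It remains to produce a configuration to which Lemma 3 or Lemma 4 applies. For an item $i$, let $q(i)$ count the numbers among $\frac14,\frac12,\frac34$ that are less than $x(i)$, and extend $q$ additively to sets. A set of width at most $1$ has $q\le3$. This count is a dual feasible function of the kind used for bin packing by Fekete and Schepers [4]. It is the source of condition (2).

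**Definition 4.** A set $B$ is *regular* if it has at most one wide item and satisfies one of the following.

- (R1) $x(B)>1/2$ and $y(B)\le1$.
- (R2) $x(B)\ge1$, and $B$ has a wide item $a$ that is not tall, with $y(B\setminus\{a\})\le1$.

Its *body* consists of its items that are not wide. It is *critical* if it is knotted and has an item of width above $3/4$.

A regular set has height at most $3/2$, and its body has height at most $1$. If its width is less than $1$, it is a receiver. If it has a tall item, it has only one, and its small items form a piece. Hence a knotted regular set has no tall item.

**Lemma 5.** *Consider $m$ disjoint regular sets of total width at most $m$. Suppose that their total $q$-value is at most $3m$, or that none is critical. Then their union can be divided into $m$ feasible sets.*

*Proof.* Among families of subsets of $I$, choose a counterexample with $m$ minimal. Subject to that, minimize the total width of the wide items lying in knotted sets.

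**Step 1.** Suppose that some set $Z$ is critical. We claim:

> (†) Every unknotted set whose body has width at least $1/4$ has a wide item that is tall or has width above $3/4$.

Suppose $B$ violates this. Move the wide item of $Z$ to $B$, and the wide item of $B$, if any, to $Z$. Now $B$ satisfies (R2). The body of $Z$ has width above $3/4$, so $Z$ satisfies (R1) or (R2). The hypotheses still hold, and the second minimized quantity has decreased. This proves (†).

It follows that every set has $q\ge2$. Knotted sets have $q\ge3$, and by (†) and (R1), every unknotted set has a wide item.

**Step 2.** We show that every knotted set $Z$ with $x(Z)>3/2$ is critical. Since the total width is at most $m$, there is a receiver $R$.

Suppose that a piece in $Z$ contains a medium item and has width at least $\delta(R)$. Move its items to $R$, a medium one first, until $x(R)\ge1$. Then $R$ is feasible, and $Z$ has lost width less than $1$. If $Z$ is still regular, retire $R$. Otherwise $Z$ has a wide item and width less than $1$, and we retire both sets, whose total width exceeds $2$.

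No new critical set has appeared. If there was a critical set, then by Step 1 we retired $q$-value at least $2+1$ in the first case, and at least $2+5$ in the second. So the remaining sets satisfy the hypotheses, contradicting the minimality of $m$.

Thus every such piece has width less than $\delta(R)$. In particular, $\delta(R)>1/4$. By Lemma 2(b), the body of $Z$ has width less than $3/2$, so $Z$ has a wide item $a$. If $x(a)\le3/4$, move $a$ to $R$. Then $R$ is feasible, its width exceeds $1$, and its $q$-value has grown by $2$. Also $Z$ satisfies (R1). Retiring $R$ contradicts minimality as before. Hence $Z$ is critical.

**Step 3.** Regard each set of width above $3/2$ as a sender. If it has a tall item, it is simple, with its small items as cargo. Otherwise it is compound, with its body as cargo. The sets of width less than $1$ are receivers, and the sets of width in $[1,3/2]$ are already feasible. Since the total width is at most $m$, the total excess is at most the total deficit. If no sender is knotted, Lemma 3 gives a contradiction.

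So there is a knotted sender. By Step 2 it is critical, so Step 1 applies and the total $q$-value is at most $3m$.

The body of each sender $B$ has width above $1/2$. By (†) and Step 2, $B$ has a wide item that is tall or has width above $3/4$. If that width exceeds $3/4$, the cargo has at most $q(B)-3$ medium items. Otherwise $B$ is simple, and its base is one item of width at most $3/4$. In that case we transfer one medium item, if there is any, from the cargo to the base. Now every cargo has at most $\max\{0,q(B)-3\}$ medium items.

All $q$-values are at least $2$, and their average is at most $3$. Therefore the cargos together contain at most as many medium items as there are sets with $q=2$.

Call a set with $q=2$ *spare* if it is not a receiver. A spare set is unknotted and has width at least $1$. Its wide item has width at most $3/4$, so by (†) this item is tall. Hence the set has height at most $1$, and its body is a piece of tiny items.

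Move medium items from the cargos to distinct spare sets, one at a time, until either supply runs out. A sender that becomes feasible has width above $1$ and is no longer counted as a sender. A spare set that gets an item is either feasible or a simple sender. In the latter case its cargo is its old body, and its base has width at most $5/4$.

At the end, (2) holds. The receivers are unchanged, and all other sets have width at least $1$, so (1) holds with no parcels. Lemma 4 gives the final contradiction. □

*Proof of Theorem 2.* We use induction on $k$, the case $k=0$ being trivial. Let $P_1,\dots,P_k$ be the given sets of width at most $1$, and $Q_1,\dots,Q_k$ those of height at most $1$.

Suppose that $y(P_i)\le1/2$ and $x(Q_j)\le1/2$ for some $i,j$. Then $P_i\cup Q_j$ is feasible, and the remaining items satisfy the hypothesis for $k-1$. Otherwise, exchanging the roles of $x$ and $y$ if necessary, we may assume that $x(Q_j)>1/2$ for all $j$.

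The sets $P_i$ show that $x(I)\le k$, that $q(I)\le3k$, and that there are at most $k$ wide items. In each $Q_j$ that has wide items, keep one of greatest height. The other wide items are not tall, and we can move them to distinct sets $Q_j$ that had no wide item. The sets that gain an item satisfy (R2), and all the others satisfy (R1). Lemma 5 completes the proof. □

### 3.4 Lower Bounds

The first example proves Theorem 1(b). It has unit capacities and only asks to balance the number of vertices and the number of marked vertices. It even admits a partition that is perfectly balanced for both. We state the weights before scaling.

**Lemma 6.** *For all integers $k\ge2$ and $M\ge1$, there is a tree on $n=4kM$ vertices, with $w_1\equiv1$ and $w_2\in\{0,1\}$, such that $\mathrm{OPT}\le k$ and every partition with balance $\nu<3/2$ cuts at least $(3-2\nu)M$ edges.*

*Proof.* Take $k+1$ stars and join their centers by a path. A vertex is *marked* if its $w_2$-weight is $1$.

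| star | $T_0$ | $T_1$ | $T_2$ | $T_3,\dots,T_k$ |
|---|---|---|---|---|
| vertices | $2M$ | $4M$ | $2M$ | $4M$ each |
| marked vertices | $2M$ | $M$ | $M$ | $2M$ each |

An ideal part has $4M$ vertices, of which $2M$ are marked. Uniting $T_0$ with $T_2$ balances $w_1$ perfectly, and uniting $T_1$ with $T_2$ balances $w_2$ perfectly. Both partitions cut only path edges, so $\mathrm{OPT}\le k$.

In any partition with at most $k$ parts, two centers share a part. If one of them belongs to $T_0$, their two stars have at least $3M$ marked vertices, while the part has at most $2\nu M$. Otherwise their stars have at least $6M$ vertices, while the part has at most $4\nu M$. In both cases at least $(3-2\nu)M$ leaves are separated from their centers. □

The second example proves Theorem 1(c).

**Lemma 7.** *For every $k\ge2$, there is a tree with $\mathrm{OPT}\le k-1$ on which every partition with balance $\nu$ cuts at least $2(k-\lfloor\nu\rfloor)$ edges.*

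*Proof.* Join the centers of two stars with $k$ leaves each, using unit capacities. Let $w_j$ be $1$ on the leaves of the $j$-th star and $0$ elsewhere. Cutting off $k-1$ of these leaves balances $w_j$ perfectly. In a partition with balance $\nu$, each center stays with at most $\lfloor\nu\rfloor$ of its own leaves. □

## 4 More Than Two Weight Functions

Definitions 1 and 2 extend to $d$ weight functions, with OPT the largest of the $d$ optima [1]. The threshold $3/2$ is special to $d=2$.

For $k\ge2$, take $k+1$ stars with $M$ vertices each, join their centers by a path, and use unit capacities. For $j=1,2,3$, let $w_j$ be $0$ on the $j$-th star and $1$ elsewhere. Then $\mathrm{OPT}\le k$. Any partition into at most $k$ parts puts two centers together, and some $w_j$ equals $1$ on both of their stars. So balance $\nu<2$ forces at least $(2-\nu)M$ cut edges.

The threshold is therefore at least $2$ for every $d\ge3$. We do not determine its exact value for these $d$.
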